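# Exchangeable choice assessments with no computable horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference with exchangeable choice functions under the coherence axioms used by Van Camp and de Cooman. A rejection that follows from a finite assessment under countable exchangeability already follows when some finite number of variables is exchangeable. We call the least such number its horizon. We construct a single rational assessment on twenty coin tosses for which the horizons of three-option queries have no computable bound. With these axioms, inference is undecidable for countably many tosses, and also for any fixed number $N\ge9$ of tosses. With the stronger axioms of De Bock and de Cooman, horizons for coin tosses are computable. Under both systems, buying prices inferred from a consistent finite rational assessment on $n\ge2$ coin tosses converge at rate $N^{-1/\max\{2,n-2\}}$, and this exponent is optimal.

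**Keywords:** Exchangeability; choice functions; natural extension; Bernstein polynomials; undecidability.

## 1. Introduction

This paper asks whether the representation theorems for exchangeable choice functions of Van Camp and de Cooman (2017) can be made effective. Those theorems extend the work of de Cooman and Quaeghebeur (2012) on desirability. They identify an exchangeable choice function with a choice function on polynomials.

Suppose a subject makes finitely many choices between gambles on $n$ variables, and judges these to be the first $n$ of $N$ exchangeable variables. As $N$ grows, more rejections follow. Every rejection that follows for $N=\infty$ appears at some finite $N$, its *horizon*. Since the data are polynomials of fixed degree, one may hope for an algorithm that finds the rejections, or for a bound on their horizons.

With the coherence axioms of Van Camp and de Cooman, neither exists. Inference is undecidable for nine exchangeable coin tosses (Theorem 4). Our main result, Theorem 6, is that the horizon can equal the running time of an arbitrary two-counter machine, up to a bounded additive term. It needs only twenty coin tosses, or two variables with twelve values each. All choices involved are among at most three options.

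Approximate inference about one gamble behaves much better. For consistent rational assessments on $n$ coin tosses, buying prices converge at a polynomial rate, and we find the optimal exponent (Theorem 10).

The closest work on inference with these axioms is that of Van Camp, Miranda and de Cooman (2018). Their formula for the natural extension quantifies over all finite supersets of an option set, and Theorem 4 shows that this search cannot be effectively bounded. De Bock and de Cooman (2018, 2019) later proposed stronger axioms, for which Decadt et al. (2020) give an algorithm on finite spaces. Our undecidability results separate the two systems, whereas our result on prices holds for both.

Diaconis and Freedman (1980) bound the distance between finitely and countably exchangeable laws on $n$ tosses by $O(1/N)$. Kirschner and de Klerk (2021) obtain that rate for constrained moment problems with a dual optimal solution. Theorem 10 makes no such assumption.

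Our construction is related to the undecidable vector addition games of Niskanen et al. (2016) and Le Roux et al. (2016). The latter also store a counter value $a$ as $2^{-a}$. Those games have moves of prescribed length. Here every move may be rescaled by any positive real, and every positive gamble is an additional move, so the assessment itself must enforce the intended computation.

Sec. 2 characterises inference by finite certificates. Sec. 3 builds the assessment and treats finite sequences. Sec. 4 treats the passage to countable sequences. The proofs are in the Appendix.

## 2. Choice functions, assessments and inference

Let $\mathcal X$ be a finite set, and $\mathcal V^N$ the space of polynomial functions of degree at most $N$ on the $\mathcal X$-simplex. Write $H^N_m(p)$ for the Bernstein coefficient of $p\in\mathcal V^N$ at the count vector $m$. If $p$ is the multinomial expectation of a gamble on at most $N$ variables, then $H^N_m(p)$ is the expectation of that gamble under sampling without replacement from an urn with composition $m$.

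Let $K_N$ be the cone of polynomials in $\mathcal V^N$ with non-negative Bernstein coefficients. These spaces and cones increase with $N$, and their unions are $\mathcal V^\infty$ and $K_\infty$. Non-zero elements of $K_\infty$ are positive on the interior of the simplex. We call a polynomial *rational* if its Bernstein coefficients are.

For a *coin*, $\mathcal X=\{0,1\}$, we use the variables $\theta=\theta_1$ and $z=2\theta-1$, and index urns by their number $k$ of ones. With $(k)_i$ the falling factorial, the urn interpretation gives
$$H^N_k\big(\theta^i(1-\theta)^jp\big)=\frac{(k)_i(N-k)_j}{(N)_{i+j}}\,H^{N-i-j}_{k-i}(p),\qquad H^N_k(z^2)=\frac{(2k-N)^2-N}{N(N-1)}.\tag{1}$$
The first expression is zero whenever its prefactor is.

We describe a choice function $C$ by its rejection function $R(O)=O\setminus C(O)$, defined on non-empty finite sets $O$. On $\mathcal V^N$, with $N\le\infty$, the *coherence* axioms of Van Camp and de Cooman (2017) read:

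- **R1.** $R(O)\ne O$.
- **R2.** If $v-u\in K_N\setminus\{0\}$, then $u\in R(\{u,v\})$.
- **R3a.** If $O\subseteq O'$, then $R(O)\subseteq R(O')$.
- **R3b.** If $O'\subseteq R(O)$, then $R(O)\setminus O'\subseteq R(O\setminus O')$.
- **R4.** $R(\lambda O+u)=\lambda R(O)+u$ for all $\lambda>0$ and $u\in\mathcal V^N$.

Their representation theorems state that the multinomial expectation map puts the coherent exchangeable choice functions on $N$ variables in one-to-one correspondence with the coherent choice functions on $\mathcal V^N$. For $N=\infty$, the options are gambles that depend on finitely many variables. We therefore work with polynomials throughout.

An *assessment* on $\mathcal V^n$ is a finite family $\mathcal B$ of non-empty finite subsets of $\mathcal V^n\setminus\{0\}$. We say that $R$ *satisfies* it if $0\in R(\{0\}\cup B)$ for all $B\in\mathcal B$. It is *consistent* if some coherent $R$ on $\mathcal V^\infty$ satisfies it.

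For a *query*, a finite set $A\subseteq\mathcal V^n\setminus\{0\}$, and for $n\le N\le\infty$, we write
$$\mathcal B\vdash_N A$$
if every coherent $R$ on $\mathcal V^N$ that satisfies $\mathcal B$ has $0\in R(\{0\}\cup A)$.

A *move* is a set $\mu B$ with $B\in\mathcal B$ and *scale* $\mu>0$, or a singleton in $K_N\setminus\{0\}$. A point $v$ is *covered* in a set $F$ if $v+S\subseteq F$ for some move $S$. The following is a reformulation of the natural extension formula of Van Camp, Miranda and de Cooman (2018). We include a proof.

**Proposition 1.** *$\mathcal B\vdash_N A$ if and only if there is a finite $F\subseteq\mathcal V^N$ containing $0$ in which every element of $F\setminus A$ is covered.*

We call $F$ a *certificate*. It follows that $\vdash_N$ increases with $N$, and that $\mathcal B\vdash_\infty A$ if and only if $\mathcal B\vdash_NA$ for some finite $N$. The least such $N\ge n$ is the *horizon* of $A$.

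A *selection* $s$ picks an option $s_B$ from each $B\in\mathcal B$. Let $D_N(s)$ be the positive hull of these options and $K_N\setminus\{0\}$. We call $s$ *$N$-viable* if $0\notin D_N(s)$. In that case, rejecting $u$ from $O$ when $O-u$ meets $D_N(s)$ is coherent and satisfies $\mathcal B$ (Van Camp, de Cooman, Miranda and Quaeghebeur, 2018).

We write $\mathcal B\Vdash_NA$ if $A$ meets $D_N(s)$ for every $N$-viable $s$. Thus $\vdash_N$ implies $\Vdash_N$. By the representation theorem of De Bock and de Cooman (2019), $\Vdash_N$ is the inference relation for their stronger axioms.

## 3. Finite exchangeability

### 3.1 Machines as polygonal paths

A *two-counter machine* has two non-negative integer counters and finitely many control states, which we take to be integers. These include an initial state $\sigma_0$ and a different halting state $\sigma_*$, which has no outgoing transitions. Every other state has one of the following:

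- a single transition, which increments a counter;
- two transitions on the same counter, one decrementing it if it is positive, and one leaving it unchanged if it is zero.

By duplicating states, we may assume that every transition changes the control state. Let $T(a)\le\infty$ be the number of transitions before halting from the configuration $(\sigma_0,a,0)$. There is a machine for which $\{a:T(a)<\infty\}$ is undecidable (Minsky, 1967).

We code the configuration $(\sigma,a_1,a_2)$ by $(2^{-a_1},2^{-a_2},\sigma,1)\in\mathbb R^4$. Let $x^a$ be the code of $(\sigma_0,a,0)$, and let $G=[0,1]^2\times\{\sigma_*\}\times\{1\}$.

**Lemma 2.** *For every machine there are non-zero rational vectors $b_1,\dots,b_I\in\mathbb R^3\times\{0\}$ and rational polytopes $L_1,\dots,L_I\subseteq(\mathbb R^3\times\{1\})\times(0,1)$ with the following properties. Call the step from $x$ to $x+\mu b_i$, of length $\mu$, legal if $(x,\mu)\in L_i$.*

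1. *The map $(x,\mu)\mapsto x+\mu b_i$ is injective on $L_i$.*
2. *Starting from $x^a$, there is exactly one legal step at each point until the path enters $G$, and none afterwards. The path visits the codes of the successive configurations, using two steps of total length $1$ per transition. It enters $G$ only when the machine halts.*

### 3.2 An assessment that checks the path

Fix rational $g,h\in\mathcal V^n$ and a nine-dimensional subspace $U\subseteq\mathcal V^n$. Use a rational basis to identify $U$ with $\mathbb R^4\oplus\mathbb R^3\oplus\mathbb R^2$. The path lives in the first summand. In the second, let $\gamma_i=(1,i,i^2)$ for $0\le i\le I$. Let $\omega,\omega'$ be the standard basis of the third. Define the polytopes
$$\Pi_0=G,\qquad \Pi_i=\{x+\mu\gamma_i:(x,\mu)\in L_i\}\quad(1\le i\le I).$$
The assessment $\mathcal B$ consists of three kinds of sets:

- the *step sets* $\{b_i-g,\ \gamma_i\}$ for $1\le i\le I$, whose elements we call the first and second option;
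- the *clearing sets* $\{\gamma_i-\pi\}$ for $0\le i\le I$ and each vertex $\pi$ of $\Pi_i$;
- the *closing sets* $\{\omega-\gamma_i,\ \omega'-\gamma_i\}$ for $0\le i\le I$.

The query for input $a$ is
$$A_a=\{h+\omega-x^a,\ h+\omega'-x^a\}.$$

The first option of a step set advances the computation, at a cost of $g$ per unit length. The second challenges the step, and the challenge can be cleared only if the step was legal. The closing sets prevent different challenges from being mixed.

**Proposition 3.** *Let $n\le N<\infty$ and $\beta\in[0,\infty]$. Suppose that, for all $u\in U$ and real $\tau\ge0$,*
$$u+h+\tau g\in K_N\iff u=0\text{ and }\tau\le\beta,\tag{2}$$
$$u+\tau g\in K_\infty\ \Longrightarrow\ u=\tau g=0.\tag{3}$$
*Then $\mathcal B$ is consistent, and:*

1. *If $T(a)$ is finite and at most $\beta$, then $\mathcal B\vdash_NA_a$.*
2. *If $\mathcal B\vdash_NA_a$, then either $T(a)$ is finite and at most $\beta$, or $g=0$ and the machine repeats a configuration on input $a$.*

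### 3.3 An undecidability theorem

Taking $g=h=0$ already limits what the finite representation can deliver.

**Theorem 4 (Undecidability).** *For a coin, there is a consistent rational assessment $\mathcal B$ on $\mathcal V^9$, whose sets have at most two elements, with the following property. For each $N$ with $9\le N\le\infty$, no algorithm decides whether $\mathcal B\vdash_NA$ for rational two-element queries $A\subseteq\mathcal V^9$.*

## 4. Countable exchangeability

### 4.1 Sequence length as a clock

To control the horizon, we want each further exchangeable variable to pay for about one further transition. By Eq. (1), the polynomial $1+\tau z^2$ has non-negative Bernstein coefficients only when $N$ is roughly $\tau$ or more. We use this as a clock, placed so that its slack cannot be spent on the coordinates in $U$. There are two settings.

**(a)** Take a coin, $n=20$, and $\beta(N)=2\lceil N/2\rceil-19$. Let
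$$U=\operatorname{span}\{z,z^3,\dots,z^{17}\},\qquad h=(1-z^2)^9,\qquad g=z^2h.$$

**(b)** Take $\mathcal X=\{0,1\}\cup\mathcal Y$ with ten further values in $\mathcal Y$, $n=2$, and $\beta(N)=N-1$. Let
$$U=\Big\{\sum_{y\in\mathcal Y}c_y\theta_y:\sum_{y\in\mathcal Y} c_y=0\Big\},\qquad h=\theta_0+\theta_1,\qquad g=(\theta_1-\theta_0)^2.$$

**Lemma 5.** *In either setting, let $n\le N<\infty$, $u\in U$, $\alpha\in\{0,1\}$ and $\tau\ge0$. Then $u+\alpha h+\tau g\in K_N$ if and only if $u=0$ and $\tau\le\alpha\beta(N)$.*

### 4.2 A lower bound on the horizon

**Theorem 6 (Horizon).** *Consider setting (a) or (b), and any two-counter machine. There are a consistent rational assessment $\mathcal B$ on $\mathcal V^n$, whose sets have at most two elements, and a computable sequence of rational two-element queries $A_a\subseteq\mathcal V^n$, such that for all finite $N\ge n$*
$$\mathcal B\vdash_NA_a\iff T(a)\le\beta(N).$$
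*If the machine halts on $a$, the horizon of $A_a$ is therefore $T(a)+18$ or $T(a)+19$ in setting (a), and exactly $T(a)+1$ in setting (b).*

**Corollary 7.** *In either setting there is one such assessment for which:*

1. *$\mathcal B\vdash_NA_a$ is decidable given $a$ and a finite $N$, but $\mathcal B\vdash_\infty A_a$ is undecidable;*
2. *for every computable $\varphi$, there are infinitely many $a$ for which the horizon of $A_a$ is finite and exceeds $\varphi(a)$.*

For these queries, the undecidability comes entirely from the passage to the countable sequence. The stronger axioms remove it, at least for coins.

**Proposition 8.** *For a coin and rational $\mathcal B$ and $A$, it is decidable whether $\mathcal B\Vdash_\infty A$. If it holds, there is a least finite $N$ with $\mathcal B\Vdash_NA$, and it can be computed.*

### 4.3 Buying prices

For $f\in\mathcal V^n$, the supremum buying price inferred from $\mathcal B$ is
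$$\underline P_N(f)=\sup\{\alpha\in\mathbb R:\alpha\ne f,\ \mathcal B\vdash_N\{f-\alpha\}\}.$$
By Proposition 1, $\underline P_N(f)$ increases to $\underline P_\infty(f)$. For finite $N$, let $\mathcal M_N$ be the convex hull of the functionals $H^N_m$.

**Proposition 9.** *Let $\mathcal B$ be a consistent rational assessment on $\mathcal V^n$, and let $n\le N<\infty$. Then there is an $N$-viable selection, and for all $f\in\mathcal V^n$*
$$\underline P_N(f)=\min_{s\ N\text{-viable}}\ \min\{P(f):P\in\mathcal M_N,\ P(s_B)\ge0\text{ for all }B\in\mathcal B\}.$$
*Replacing $\vdash_N$ by $\Vdash_N$ gives the same price.*

**Theorem 10 (Optimal Rate).** *Consider a coin. Let $n\ge2$ and $r=\max\{2,n-2\}$, and fix a norm on $\mathcal V^n$.*

1. *For every consistent rational assessment on $\mathcal V^n$ there is a constant $c$ such that, for all $f\in\mathcal V^n$ and $N\ge n$,*
$$0\le\underline P_\infty(f)-\underline P_N(f)\le c\,\|f\|\,N^{-1/r}.$$
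2. *There are a consistent rational assessment on $\mathcal V^n$ consisting of one singleton, a rational $f\in\mathcal V^n$ and $c'>0$ such that $\underline P_\infty(f)-\underline P_N(f)\ge c'N^{-1/r}$ for all large $N$.*

The lower bound assesses a single desirable gamble, so it also applies to the framework of de Cooman and Quaeghebeur (2012).

## 5. Conclusion

Under axioms R1–R4, neither the finite nor the countable representation theorem leads to a general inference algorithm. Nor can countable exchangeability be replaced by exchangeability of a computable number of variables. For buying prices on coin tosses such a replacement is possible approximately, at the rate given by Theorem 10.

Our simulation relies on exact equalities and on choices among three options. We do not know whether undecidability persists for exact pairwise queries, or for three-option queries up to a small sure payment. We also leave open the least number of tosses needed in Theorem 6, and the optimal exponent in Theorem 10 for more than two categories.

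## Appendix A. Proofs

**Proof of Proposition 1.** Let $F$ be a certificate, and let $R$ be coherent and satisfy $\mathcal B$. By R2, R4 and R3a, every covered point is in $R(F)$. Removing $F\setminus(A\cup\{0\})$ by R3b, and then applying R3a, gives $0\in R(\{0\}\cup A)$.

Conversely, for $u\in O$, put $u\in R^*(O)$ if there is a finite set $F_u\ni u$ in which every element outside $O\setminus\{u\}$ is covered. Then $R^*$ satisfies $\mathcal B$, R2, R3a and R4 by definition.

For R3b, let $O'\subseteq R^*(O)$ and $u\in R^*(O)\setminus O'$. In $F_u\cup\bigcup_{w\in O'}F_w$, the point $u$, the points of $O'$ and all points outside $O$ are covered. Hence $u\in R^*(O\setminus O')$.

If R1 fails at some $O$, then every element of $\bigcup_{w\in O}F_w$ is covered, and a translate of this set is a certificate for any $A$. Otherwise $R^*$ is coherent. Then $\mathcal B\vdash_NA$ gives $0\in R^*(\{0\}\cup A)$, which supplies a certificate. ∎

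**Proof of Lemma 2.** Consider a transition $t$ from $\sigma$ to $\sigma'$ acting on counter $j$. Let $\rho_t$ be $1/2$, $2$ or $1$ for an increment, a decrement or a zero test respectively. Let $G_t$ be $[0,1]^2\times\{\sigma\}\times\{1\}$, with the extra constraint $x_j\le1/2$ for a decrement and $x_j=1$ for a zero test. A code is in $G_t$ exactly when $t$ is enabled.

Choose rationals $\lambda_t\in(0,1)$ such that the numbers $\sigma+\lambda_t(\sigma'-\sigma)$ are distinct non-integers. Choose a rational $\varepsilon>0$ so small that $\lambda_t+\varepsilon<1$ for all $t$, and that the intervals
$$J_t=\{\sigma+\mu(\sigma'-\sigma):\lambda_t\le\mu\le\lambda_t+\varepsilon\}$$
are disjoint and contain no integer. With $e_j$ the standard basis vectors, put $\mu_t(x)=\lambda_t+\varepsilon x_j$ and
$$b_t=(\sigma'-\sigma)e_3+\frac{(1-\lambda_t)(\rho_t-1)}{\varepsilon}e_j,\qquad b'_t=(\sigma'-\sigma)e_3-\frac{\lambda_t(\rho_t-1)}{\varepsilon}e_j.$$
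Then
$$\mu_t(x)b_t+(1-\mu_t(x))b'_t=(\sigma'-\sigma)e_3+(\rho_t-1)x_je_j,\tag{4}$$
which is the change in the code caused by $t$. The pairs $(b_i,L_i)$ enumerate all $(b_t,L_t)$ and $(b'_t,L'_t)$, where
$$L_t=\{(x,\mu_t(x)):x\in G_t\},\qquad L'_t=\{(x+\mu_t(x)b_t,\,1-\mu_t(x)):x\in G_t\}.$$

On $L_t$, the third coordinate of the endpoint determines the length, and hence the starting point. On $L'_t$, the endpoint determines $x$ by Eq. (4), because $\rho_t\neq0$. This proves (1).

At a code the third coordinate is an integer, so the only legal step is the one in $L_t$ for the enabled transition $t$, if there is one. After that step the third coordinate is in $J_t$. Only $L'_t$ then applies, and this coordinate determines the length. Eq. (4) gives (2). ∎

**Proof of Proposition 3.** We call the component of an element of $U$ in $\mathbb R^3$ its *$\gamma$-part*. There is a linear functional sending every $\gamma_j$ to $(j-i)^2$. Consequently,
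$$c_0,\dots,c_I\ge0\ \text{ and }\ \sum_jc_j\gamma_j\in\mathbb R\gamma_i\quad\Longrightarrow\quad c_j=0\text{ for all }j\ne i.\tag{5}$$
A clearing option has the form $-x+(1-\mu)\gamma_i$, with $x_4=1$ and $\mu<1$. Conditions (2) and (3) ensure that $0$ belongs neither to $A_a$ nor to a step set.

*Vanishing combinations.* Suppose that a positive linear combination of assessed options and elements of $K_\infty\setminus\{0\}$ is zero. Let $\kappa$ be the contribution of the latter, and $\tau$ the total weight of the first options of step sets. Then $\kappa=u+\tau g$ for some $u\in U$. By (3), $\kappa=\tau g=0$, so no element of $K_\infty\setminus\{0\}$ occurs and all terms lie in $U$.

The sum of the $\omega$- and $\omega'$-coordinates is positive on closing options and zero on the others, so no closing option occurs. The first coordinate of the $\gamma$-part then excludes clearing options and second options of step sets. We conclude:

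(∗) Such a combination contains only first options of step sets, and it can exist only if $g=0$.

Any selection that takes the second option of every step set is thus $\infty$-viable. Hence $\mathcal B$ is consistent.

From now on we translate certificates by $x^a$. They are then finite sets containing $x^a$ in which every point is covered, except possibly the *targets* $h+\omega$ and $h+\omega'$.

*Proof of (1).* Suppose $y\in\Pi_i$ and $0\le\tau\le\beta$. Write $y=\sum_\pi c_\pi\pi$ as a convex combination of vertices of $\Pi_i$. Clearing moves with the non-zero scales $c_\pi$ lead from $y-\tau g$ to $\gamma_i-\tau g$. A closing move with scale $1$ leads from there to $\omega-\tau g$ and $\omega'-\tau g$. By (2), $h+\tau g\in K_N$, so each of these is a target or is one move from a target. Call this finite collection of points the *exit* of $y-\tau g$.

Take the points $x-\tau g$, where $x$ runs through the legal path and $\tau\le T(a)$ is the length travelled to reach $x$. If $(x,\mu)\in L_i$, then the $i$th step set with scale $\mu$ leads to the next such point and to $x+\mu\gamma_i-\tau g$. Since $x+\mu\gamma_i\in\Pi_i$, the latter has an exit. The final point has an exit too, because the path ends in $\Pi_0$. The path points and these exits form a certificate.

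*Proof of (2).* Let $F$ be a certificate. For each non-target point fix a covering move, together with its set and scale. We walk through $F$ from $x^a$, adding at each point one element of its move, and stop on reaching a target.

We keep track of $y\in U$ and $\tau\geq0$, initially $x^a$ and $0$. At a step move with index $i$ and scale $\mu$, taking the first option adds $\mu b_i$ to $y$ and $\mu$ to $\tau$. Taking the second adds $\mu\gamma_i$ to $y$. Other moves affect neither $y$ nor $\tau$. Call the walk *honest* until it first takes the second option of a step set, and let $\Pi=\bigcup_{i=0}^I\Pi_i$. We choose as follows.

- At the first closing move, take the option containing $\omega$. At all later ones, take the option containing $\omega'$.
- At a step move, while the walk is honest, take the first option if and only if $(y,\mu)\in L_i$.
- At a later step move, take the first option if and only if $y+\mu\gamma_i\in\Pi$.

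While the walk is honest, $y$ follows the legal path and $\tau$ is the length travelled. We claim that *once honesty has ended, $y\notin\Pi$.*

At the move that ends honesty, $y+\mu\gamma_i\in\Pi$ would imply $y+\mu\gamma_i\in\Pi_i$ by (5). This means $(y,\mu)\in L_i$, contrary to our rule.

At a later step move, taking the second option leaves $y$ outside $\Pi$ by definition. Suppose we take the first. The $\gamma$-part of $y$ is a non-zero, non-negative combination of the $\gamma_j$, and $y+\mu\gamma_i\in\Pi$. By (5),
$$y=x+\nu\gamma_i\quad\text{with }\nu>0\text{ and }(x,\nu+\mu)\in L_i.\tag{6}$$
If also $y+\mu b_i\in\Pi$, then (5) gives $(x+\mu b_i,\nu)\in L_i$. These two distinct elements of $L_i$ have the same endpoint $x+(\nu+\mu)b_i$, contradicting Lemma 2(1). The claim follows.

*Suppose the walk reaches a target $h+\omega^*$.* Let $c_{j,\pi}\ge0$ be the total scale of each clearing set, $w$ the sum of the closing increments, and $\kappa\in K_N$ the sum of the increments from $K_N$. Then
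$$y-\tau g+\sum_{j,\pi}c_{j,\pi}(\gamma_j-\pi)+w+\kappa=h+\omega^*.$$
By (2), $\tau\le\beta$ and
$$y+\sum_{j,\pi}c_{j,\pi}(\gamma_j-\pi)+w=\omega^*.$$
Two or more closing moves would make both the $\omega$- and the $\omega'$-coordinate positive, and none would make both zero. So there is exactly one, its scale is $1$, and $\omega^*=\omega$. If its index is $i$, then
$$y+\sum_{j,\pi}c_{j,\pi}(\gamma_j-\pi)=\gamma_i.$$

The fourth coordinate in $\mathbb R^4$ gives $\sum_{j,\pi}c_{j,\pi}=1$. The $\gamma$-part and (5) give $c_{j,\pi}=0$ for $j\ne i$. Therefore $y=\sum_\pi c_{i,\pi}\pi\in\Pi_i$. By the claim, the walk was honest throughout. Its $\gamma$-part is then zero, so $i=0$ and $y\in G$. Thus the machine halts, and $T(a)=\tau\le\beta$.

*Suppose the walk is infinite.* It visits some point of $F$ infinitely often, and the increments between two visits sum to zero. By (∗), $g=0$, and from some time on only first options of step sets are taken.

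If honesty had ended, the $\gamma$-part of $y$ would be constant from then on. By (6), all these steps would have the same index $i$. Since $b_i\ne0$, the walk could not return to a point. So the walk is always honest, and $y$ returns to an earlier value. The legal path is deterministic, so it is eventually periodic, and the machine repeats a configuration. ∎

**Proof of Theorem 4.** Take a machine with an undecidable halting set, $g=h=0$, and $U=\{u\in\mathcal V^9:\int_0^1u\,d\theta=0\}$. Non-zero elements of $K_\infty$ have positive integral. Hence (2) and (3) hold with $\beta=\infty$ for every finite $N\ge9$. By Proposition 1, the conclusions of Proposition 3 extend to $N=\infty$.

Suppose we could decide $\mathcal B\vdash_NA_a$. A negative answer shows that the machine does not halt on $a$. After a positive answer, we run the machine until it halts or repeats a configuration. This decides the halting set, a contradiction. ∎

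**Proof of Lemma 5.** In setting (a), suppose $u+h(\alpha+\tau z^2)\in K_N$. This polynomial is non-negative for $z\in[-1,1]$. Since $u$ is odd and the other term is even, $|u|\le h(\alpha+\tau z^2)$ there. So $u$ vanishes to order at least $9$ at both $1$ and $-1$. Its degree is at most $17$, so $u=0$.

Put $M=N-18$. As $h=4^9\theta^9(1-\theta)^9$, Eq. (1) shows that $h(\alpha+\tau z^2)\in K_N$ if and only if $\alpha+\tau z^2\in K_M$. The least value of $H^M_k(z^2)$ is $-1/(M-1)$ for even $M$ and $-1/M$ for odd $M$. In both cases this is $-1/\beta(N)$.

In setting (b), non-negativity at the vertices indexed by $\mathcal Y$ gives $c_y\ge0$ for all $y$, so $u=0$. With $j=m_0+m_1$,
$$N(N-1)H^N_m(\alpha h+\tau g)=\alpha j(N-1)+\tau\big((m_1-m_0)^2-j\big).$$
This is non-negative for all $m$ if $\tau\le\alpha(N-1)$. Taking $m_0=m_1=1$ proves the converse. ∎

**Proof of Theorem 6 and Corollary 7.** Lemma 5 with $\alpha=1$ gives (2), and with $\alpha=0$ it gives (3). Since $g\ne0$, Proposition 3 yields the theorem.

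For the corollary, take a machine with an undecidable halting set. For finite $N$ we decide the query by simulating $\beta(N)$ transitions. On the other hand, $\mathcal B\vdash_\infty A_a$ is equivalent to halting. A computable bound on all but finitely many of the finite horizons would therefore decide halting. ∎

The proofs of Proposition 8 and Theorem 10 use the following estimate.

**Lemma 11.** *For a coin and every $n$ there is a constant $c_n$ such that, for $p\in\mathcal V^n$, $N\ge n$ and $x=k/N$,*
$$|H^N_k(p)-p(x)|\le c_n\,x(1-x)\sum_{j=2}^n|p^{(j)}(x)|\,N^{-j/2}.$$

**Proof.** Let $\xi_1,\dots,\xi_N$ be the successive draws from the urn, and $\eta_i=\xi_i-x$. Then $E_j:=H^N_k((\theta-x)^j)$ is the expectation of $\eta_1\cdots\eta_j$, with $E_0=1$ and $E_1=0$. We have $\sum_i\eta_i=0$ and $\eta_i^2=(1-2x)\eta_i+x(1-x)$. Multiplying the first identity by $\eta_1\cdots\eta_j$ and taking expectations gives
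$$(N-j)E_{j+1}=-j\big((1-2x)E_j+x(1-x)E_{j-1}\big).$$
For $j<n$ we have $N-j\ge N/n$. By induction, $|E_j|\le c_nx(1-x)N^{-j/2}$ for $1\le j\le n$, with a suitable $c_n$. Now expand $p$ around $x$. ∎

**Proof of Proposition 8.** We use the classical fact that $K_\infty\setminus\{0\}$ consists exactly of the polynomials that are positive on $(0,1)$. Indeed, any such polynomial is $\theta^i(1-\theta)^jp$ with $p>0$ on $[0,1]$. Lemma 11 gives $p\in K_\infty$, and Eq. (1) applies.

For rational $v$, the statement $v\in D_\infty(s)$ is therefore a first-order sentence about the real field. It is decidable by Tarski (1951), and hence so is $\mathcal B\Vdash_\infty A$.

There are finitely many selections, and $D_\infty(s)$ is the increasing union of the $D_N(s)$. So $\mathcal B\Vdash_\infty A$ implies $\mathcal B\Vdash_NA$ for some finite $N$. We find the least one by linear programming for $N=n,n+1,\dots$ ∎

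**Proof of Proposition 9.** For an $N$-viable $s$, let $\ell_s=\sup\{\alpha:f-\alpha\in D_N(s)\}$. Viability makes $\ell_s$ finite. By linear programming duality, it equals the inner minimum in the statement. Since $\vdash_N$ implies $\Vdash_N$, it suffices to construct a certificate for $\{f-\alpha\}$ whenever $\alpha\neq f$ and $\alpha<\min_s\ell_s$, reading an empty minimum as $+\infty$. The bookkeeping below is a lattice variant of that in Le Roux et al. (2016, Proposition 12).

Choose $\varepsilon>0$ with $\alpha+3\varepsilon<\min_s\ell_s$. Choose a rational $p\in\mathcal V^N$ whose Bernstein coefficients are within $\varepsilon$ of those of $f-\alpha-2\varepsilon$. Then $p\in D_N(s)$ for all $N$-viable $s$, and every coefficient of $f-\alpha-p$ is at least $\varepsilon$.

Add to $\mathcal B$ the singletons of the Bernstein basis of degree $N$, obtaining $\mathcal B^+$. For each selection $s$ from $\mathcal B^+$, either $0$ or $p$ is a non-trivial non-negative combination of the $s_B$. All data are rational. So there are non-negative integers $k^s_B$, not all zero, and an integer $j_s\geq 0$, with
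$$\sum_{B\in\mathcal B^+}k^s_Bs_B=j_sp.$$
Let $M$ bound all these integers. For a positive integer $L$, let $F_L$ be the set of points
$$v=\frac1L\Big(jp+\sum_{B\in\mathcal B^+}\sum_{b\in B}c_{B,b}\,b\Big),$$
with integers $0\le j\le L+M$ and $0\le c_{B,b}\le M$. For each $v$, choose a representation that minimises $\sum c_{B,b}$.

If $j\ge L$, then $v=p+O(1/L)$ uniformly. For large $L$, it follows that $f-\alpha-v\in K_N\setminus\{0\}$.

If $j<L$, then some $B$ has $c_{B,b}<M$ for all $b\in B$. Otherwise there would be a selection $s$ with $c_{B,s_B}=M$ for all $B$. Subtracting $k^s_B$ from these entries and adding $j_s$ to $j$ would contradict minimality. For such a $B$ we have $v+B/L\subseteq F_L$.

Thus $F_L\cup\{f-\alpha\}$ is a certificate. Finally, if no selection were $N$-viable, taking $f=0$ and $\alpha=1$ would give $\mathcal B\vdash_N\{-1\}$. By R1 and R2, this contradicts consistency. ∎

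**Proof of Theorem 10(1).** Restrict all functionals to $\mathcal V^n$. Let $\delta_x$ be evaluation at $\theta=x$, and let $\mathcal M_\infty$ be the convex hull of the $\delta_x$ with $x\in[0,1]$. It is compact, is contained in every $\mathcal M_N$, and has non-empty interior in the hyperplane $P(1)=1$. Below, $c$ denotes positive constants independent of $N$ and $P$.

The non-empty finite set of $N$-viable selections decreases with $N$, so it is eventually constant. Fix $s$ in its final value, and let
$$Q=\{P:P(1)=1,\ P(s_B)\ge0\text{ for all }B\in\mathcal B\}.$$
We show that $Q\cap\mathcal M_\infty\ne\emptyset$ and that, for large $N$,
$$\operatorname{dist}(P,Q\cap\mathcal M_\infty)\le cN^{-1/r}\quad\text{for all }P\in Q\cap\mathcal M_N.\tag{7}$$
By Proposition 9, this proves the bound for large $N$. It also shows that $\underline P_\infty$ is given by the same formula with $\mathcal M_\infty$ in place of $\mathcal M_N$. The finitely many remaining $N$ are absorbed in the constant.

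For $P=\sum_kw_kH^N_k\in Q\cap\mathcal M_N$, put $\hat P=\sum_kw_k\delta_{k/N}$. Lemma 11 gives $\|P-\hat P\|\le c/N$. Such a $P$ exists for every $N$, so $Q\cap\mathcal M_\infty\ne\emptyset$ by compactness.

Suppose first that $Q$ contains an interior point $P_0$ of $\mathcal M_\infty$. For $t$ a sufficiently large constant multiple of $1/N$, the point
$$(1-t)P+tP_0=(1-t)\hat P+t\Big(P_0+\frac{1-t}{t}(P-\hat P)\Big)$$
is in $Q\cap\mathcal M_\infty$. This gives (7).

Otherwise, we pass to a face of $\mathcal M_\infty$, as is usual in error bounds for conic systems (Sturm, 2000). Separation gives a non-constant $q\in\mathcal V^n$ with $q\ge0$ on $[0,1]$ and $P(q)\le0$ on $Q$. Let $Z$ be its finite zero set in $[0,1]$, and $\Delta$ the convex hull of the $\delta_x$ with $x\in Z$. Then $Q\cap\mathcal M_\infty=Q\cap\Delta$, so $Z\neq\emptyset$.

Both $Q$ and $\Delta$ are polyhedra. Hoffman's (1952) bound therefore gives $\operatorname{dist}(P,Q\cap\Delta)\le c\operatorname{dist}(P,\Delta)$ for $P\in Q$. Let $m$ be the largest multiplicity of a zero in $Z$. Then $\operatorname{dist}(x,Z)^m\le c\,q(x)$ on $[0,1]$, and Jensen's inequality yields
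$$\operatorname{dist}(P,Q\cap\mathcal M_\infty)\le\frac cN+c\sum_kw_k\operatorname{dist}(k/N,Z)\le\frac cN+c\,\hat P(q)^{1/m}.\tag{8}$$
If $m\le r$, then $\hat P(q)\le P(q)+c/N\le c/N$ gives (7).

If $m>r$, then $m\ge n-1$. So $q=(\theta-x_0)^m\ell$ with $x_0\in Z$, $\deg\ell\le1$ and $\ell(x_0)\ne0$. The factor $\ell$ has no zero in $(0,1)$, since $q$ would change sign there. Hence
$$x(1-x)|x-x_0|^m\le c\,q(x)\quad\text{on }[0,1].$$
Moreover, $|q^{(j)}(x)|\le c|x-x_0|^{\max\{m-j,0\}}$. By Young's inequality, for every $\varepsilon>0$,
$$\sum_{j=2}^n|q^{(j)}(x)|N^{-j/2}\le\varepsilon|x-x_0|^m+c_\varepsilon N^{-m/2}.$$
For small $\varepsilon$, Lemma 11 now gives $H^N_k(q)\ge\frac12q(k/N)-cN^{-m/2}$. Averaging and using $P(q)\le0$, we find $\hat P(q)\le cN^{-m/2}$. The right side of (8) is then at most $cN^{-1/2}\le cN^{-1/r}$. ∎

**Proof of Theorem 10(2).** We take $\mathcal B=\{\{-q\}\}$, where $q\ne0$ is non-negative on $[0,1]$ and $q(1/2)=0$. No positive multiple of $q$ is in $K_\infty$, so the only selection is $\infty$-viable and $\mathcal B$ is consistent. In both cases below, $f$ vanishes at all zeros of $q$. The formula for $\underline P_\infty$ in the previous proof then gives $\underline P_\infty(f)=0$. By Proposition 9, it remains to find $P\in\mathcal M_N$ with $P(q)\le0$ and $P(f)\le-c'N^{-1/r}$.

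For $n\in\{2,3\}$, take $q=z^2$ and $f=z$. For large $N$, choose $k$ with $-\sqrt N\le2k-N\le2-\sqrt N$. Then $H^N_k(q)\le0$ by Eq. (1), and $H^N_k(f)\le(2-\sqrt N)/N$.

For $n\ge4$, take $q=\theta^rz^2$ and $f=\theta z$. By Eq. (1),
$$H^N_k(q)=\frac{(k)_r}{(N)_r}\cdot\frac{(2k-r-N)^2-(N-r)}{(N-r)(N-r-1)}.$$
Let $k_1=\lfloor(N+r)/2\rfloor$ and $k_2=\lfloor N^{1-1/r}/3\rfloor$. At $k_1$, the first factor tends to $2^{-r}$ and the second is at most $-1/N$. So $H^N_{k_1}(q)\le-3^{-r}/N$ for large $N$. At $k_2$, we have $H^N_{k_2}(q)\le(k_2/N)^r\le3^{-r}/N$.

Thus $P=\frac12(H^N_{k_1}+H^N_{k_2})$ has $P(q)\le0$. By Lemma 11,
$$P(f)=\tfrac12f(k_2/N)+O(1/N)=-\big(\tfrac16+o(1)\big)N^{-1/r}.\qquad∎$$
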